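# A Short Proof of Threshold Optimality for Video Streaming over an I.I.D. Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client with a finite playback buffer receives video over an unreliable i.i.d. channel. In each slot it selects one of finitely many qualities and power levels, and neither a coarser encoding nor a higher power lowers the chance of delivery. The main structural theorem of Singh and Kumar says that some policy with a threshold structure on the nonempty buffer levels is both Blackwell optimal and average cost optimal. We give a short proof of this theorem. Its key step compares two states in the infinite horizon Bellman equation, at a point where the benefit of a delivery is largest. No induction or coupling is needed. We also show by example that the finite horizon lemma used in the original proof fails as stated, and that the Blackwell statement does not extend to arbitrary Markov fading channels.

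## I. Introduction

A streaming client must balance interruptions against picture quality and transmission power. One expects it to pay more for a reliable delivery as its buffer drains, either by raising the power or by accepting a coarser picture. A rule of this kind is called a threshold policy.

Singh and Kumar [1] price the power at an access point and thereby split a network of clients into separate Markov Decision Processes (MDPs). Their Theorem 1 asserts that each single client MDP is solved by a threshold policy. That theorem is the subject of this paper. We do not revisit their results on duality, indices or learning.

### A. Past Works

The theorem appears in [2] and [1] with essentially the same proof. A function $D_s(x)$ measures the benefit of a delivery at buffer level $x$ with $s$ slots remaining, and induction on $s$ is used to argue that it decreases in $x$. The inductive step involves the optimal actions at four states, and a separate coupling argument treats the lowest levels. The later paper [3, Theorem 5] also reaches its structural result through a limit over stages. Reference [4] derives a threshold rule for a related two-action model from the monotonicity of value function increments.

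In queueing control, Stidham and Weber [5] obtain simple monotonicity proofs from the fact that the state falls by at most one unit per step. George and Harrison [6] work directly with the stationary optimality equation. Our argument is in the spirit of these two works, although it uses none of their results.

### B. Challenges

A delivery raises the buffer by several units at once, and it is rejected when the buffer is nearly full. There is also a penalty for *starting* an outage, which can make a nearly empty buffer more costly than an empty one. An induction on the horizon must carry monotonicity past this penalty. Section V shows that this cannot be done in general, because the functions $D_s$ need not be monotone.

### C. Our Contribution

We work only with the infinite horizon benefit $D$. At every level $x+1\ge 2$ that can accept a packet, using one action in two states gives

$$D(x+1)\le\beta\max\{D(x),\,D(x+T)\},$$

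where $\beta<1$ is the discount factor and $T$ is the play time of a packet. Hence a positive maximum of $D$ over the levels $y,y+1,\dots$ can occur only at $y$. This replaces Lemmas 2–4 of [1], and the empty buffer needs no analysis.

The function $D$, and the device of borrowing an action from another state, are already present in [1], [2]. The step from $D$ to the actions is the usual exchange argument [7], and the limit $\beta\uparrow1$ follows Blackwell [8]. Both steps are also used in [1], and we write them out in full. Our contribution is the maximum principle of Lemma 2.

## II. System Description

We use the single client model of [1].

*Buffer.* Let $1\le T\le B$ be integers. The state $x\in\{0,\dots,B\}$ is the play time stored in the buffer. A failed transmission leads to $\mathcal F(x)$ and a successful one to $\mathcal S(x)$, where

$$\mathcal F(x)=(x-1)^+,\qquad \mathcal S(x)=\begin{cases}(x-1)^++T,& x\le B-T+1,\\ x-1,& x>B-T+1.\end{cases}$$

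*Actions.* An action $u=(q,E)$ consists of a quality index $q\in\{1,\dots,Q\}$ and a power $E$ from a finite set of nonnegative numbers containing $0$. A larger $q$ means a coarser picture. Given the action, the transmission succeeds with probability $P(u)=P(q,E)$, independently of the past. The function $P$ is nondecreasing in each argument. Zero power means that nothing is sent, so $P(q,0)=0$. We call $(1,0)$ the *idle* action.

*Costs.* A slot of outage costs $1$, the start of an outage costs $\lambda_O$, a unit of power costs $\lambda_E$, and a delivery of quality $q$ costs $\lambda_q$. These weights are nonnegative. The expected cost of a slot is

$$c(x,u)=\mathbf 1(x=0)+\hat C(u)+(1-P(u))\,\mathbf 1(x=1)\lambda_O,$$

where $\hat C(u)=\lambda_EE+P(u)\lambda_q\ge0$. The idle action has $\hat C=P=0$.

## III. Single Client Problem

Let $l(t)$ be the state and $c_t=c(l(t),u(t))$ the cost in slot $t$. General policies may be randomized and history dependent. By a *stationary* policy we mean a map from states to actions.

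For $\beta\in(0,1)$, let $V_\beta^\pi(x)=\mathbb E_x^\pi\sum_{t\ge0}\beta^tc_t$ and $V_\beta=\inf_\pi V^\pi_\beta$. A stationary policy $\pi$ is

- *$\beta$-optimal* if $V_\beta^\pi=V_\beta$;
- *Blackwell optimal* if it is $\beta$-optimal for all $\beta$ in some interval $(\hat\beta,1)$;
- *average optimal* if, from each initial state, its long run average cost is at most $\liminf_n\frac1n\sum_{t<n}\mathbb E\,c_t$ under every policy.

We use the basic theorem of discounted dynamic programming for finite MDPs [9, Ch. 6]. It states that

$$V_\beta(x)=\min_uH(x,u),\tag{1}$$

where

$$H(x,u)=c(x,u)+\beta P(u)V_\beta(\mathcal S(x))+\beta(1-P(u))V_\beta(\mathcal F(x)),$$

and that any stationary policy attaining the minimum in every state is $\beta$-optimal.

The next fact is standard and holds for every finite MDP [8], [9, Ch. 10]. We include a proof for completeness.

**Lemma 1.** *If a stationary policy $\pi$ is $\beta_k$-optimal along a sequence $\beta_k\uparrow1$, then it is Blackwell optimal and average optimal.*

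*Proof.* For stationary $\sigma$, the difference $V_\beta^\sigma(x)-V_\beta^\pi(x)$ is a rational function of $\beta$ that is nonnegative at every $\beta_k$. It is therefore nonnegative for all $\beta<1$ close enough to $1$. There are finitely many pairs $(\sigma,x)$, and each $\beta$ has a stationary optimal policy. So $\pi$ is Blackwell optimal.

Let $g(x)$ be the average cost of the finite Markov chain induced by $\pi$, started at $x$. By Abel's theorem, $(1-\beta)V_\beta\to g$. Under any policy started at $x$, (1) gives

$$\mathbb E\,c_t\ge\mathbb E\big[V_\beta(l(t))-V_\beta(l(t+1))\big]+(1-\beta)\,\mathbb E\,V_\beta(l(t+1)).$$

Multiplying by $1-\beta$ and letting $\beta\uparrow1$ shows that $\mathbb E\,g(l(t))$ is nondecreasing in $t$. Given $\varepsilon>0$, fix $\beta$ with $(1-\beta)V_\beta\ge g-\varepsilon$. The first term on the right telescopes over $t$, and the second is at least $g(x)-\varepsilon$. Hence $\liminf_n\frac1n\sum_{t<n}\mathbb E\,c_t\ge g(x)-\varepsilon$. ∎

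## IV. Threshold Structure of the Optimal Policy

The following is Definition 1 of [1], written for stationary policies. As in [1], it places no condition on the action at $x=0$.

**Definition 1 (Threshold Policy).** A stationary policy $\pi(x)=(q_x,E_x)$ is of *threshold type* if, whenever $1\le y\le x\le B$,

$$E_y=E_x\implies q_y\ge q_x,\qquad\text{and}\qquad q_y=q_x\implies E_y\ge E_x.$$

Fix $\beta$ and write $V=V_\beta$. For $1\le x\le B$, define the benefit of a delivery by

$$D(x)=\mathbf 1(x=1)\lambda_O+\beta\big[V(\mathcal F(x))-V(\mathcal S(x))\big].$$

Note that $D(x)=0$ for $x>B-T+1$. For $x\ge1$ we can write $H$ in two ways, taking either success or failure as the reference outcome:

$$H(x,u)=\beta V(\mathcal S(x))+\hat C(u)+(1-P(u))D(x),\tag{2}$$

$$H(x,u)=\mathbf 1(x=1)\lambda_O+\beta V(\mathcal F(x))+\hat C(u)-P(u)D(x).\tag{3}$$

**Lemma 2.** *If $1\le y<x\le B$ and $D(x)>0$, then $D(y)>D(x)$.*

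*Proof.* Let $M>0$ be the maximum of $D$ on $\{y,\dots,B\}$. It suffices to show that $M$ is attained only at $y$.

Suppose that $D(z+1)=M$ for some $z\ge y$. Since $M>0$, we have $z+1\le B-T+1$. Thus $z+T$ is a state, and

$$\mathcal S(z)=z+T-1=\mathcal F(z+T).$$

Let $u$ attain the minimum in (1) at $z+T$, and put $p=P(u)$. Applying (2) at $z$ and (3) at $z+T\ge2$ gives

$$\begin{aligned}V(z)&\le\beta V(z+T-1)+\hat C(u)+(1-p)D(z),\\ V(z+T)&=\beta V(z+T-1)+\hat C(u)-pD(z+T).\end{aligned}$$

Since $z+1\ge2$, we have $D(z+1)=\beta[V(z)-V(z+T)]$. Subtracting the two lines therefore yields

$$M=D(z+1)\le\beta\big[(1-p)D(z)+pD(z+T)\big]\le\beta M.\tag{4}$$

This is impossible, because $M>0$ and $\beta<1$. ∎

**Theorem 1** (Singh and Kumar [1, Theorem 1]). *In the model of Section II, there is a $\beta$-optimal threshold policy for each $\beta\in(0,1)$. There is also a threshold policy that is both Blackwell optimal and average optimal. These policies can be chosen so that $P(\pi(x))$ is nonincreasing on $\{1,\dots,B\}$.*

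*Proof.* List the actions in increasing lexicographic order of $(P(q,E),E,q)$, and write $v\prec u$ if $v$ is listed before $u$. The idle action comes first. Let $\pi_\beta(x)$ be the first action attaining the minimum in (1). This policy is $\beta$-optimal. By (3), for $x\ge 1$ it selects the first minimizer of $\hat C(u)-P(u)D(x)$.

We claim that

$$\pi_\beta(1)\succeq\pi_\beta(2)\succeq\dots\succeq\pi_\beta(B).\tag{5}$$

Suppose instead that $v=\pi_\beta(y)\prec u=\pi_\beta(x)$ for some $1\le y<x$. At $x$, the action $u$ is then strictly better than both the idle action and $v$. The first comparison gives $P(u)D(x)>\hat C(u)\ge0$. So $D(x)>0$, and $D(y)>D(x)$ by Lemma 2. The second comparison, together with $P(u)\ge P(v)$, gives

$$\hat C(u)-\hat C(v)<\big(P(u)-P(v)\big)D(x)\le\big(P(u)-P(v)\big)D(y).\tag{6}$$

Thus $u$ is strictly better than $v$ at $y$, contrary to the choice of $v$. This proves (5).

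By (5), $P(\pi_\beta(x))$ is nonincreasing for $x\ge1$. Lowering one of $q,E$ while keeping the other fixed moves an action earlier in the list, so (5) also shows that $\pi_\beta$ is of threshold type.

Finally, there are finitely many stationary policies, so one of them equals $\pi_{\beta_k}$ along a sequence $\beta_k\uparrow1$. Lemma 1 applies to that policy. ∎

## V. Extensions and Limitations

The proof is now complete. This section and the next describe its scope.

*Action Costs of Either Sign.* Theorem 1 remains true for arbitrary real $\lambda_E$ and $\lambda_q$, provided $\lambda_O\ge0$. Lemma 2 did not use these signs, so it is enough to show that $D\ge0$. Then $D$ is nonincreasing, which is all that (6) requires.

Adding a constant to $\hat C$ leaves $D$ unchanged, so assume $\min_u\hat C(u)=0$. Then $V(0)\ge1$, while $V(x)\le\beta\max V$ for $x\ge2$. Hence $V$ is largest at $0$ or $1$. These two states have the same transitions, so $V(1)\le V(0)+\lambda_O$. It follows that $V(T)\le V(0)+\lambda_O$, and so $D(1)\ge0$.

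A negative minimum $m$ of $D$ would therefore occur at some $z+1\in\{2,\dots,B-T+1\}$. Choosing $u$ optimal at $z$ rather than at $z+T$ reverses the inequalities in (4) and gives $m\ge\beta m$, which is impossible.

*Finite Horizons.* Lemma 4 of [1], which is Lemma 3 of [2], asserts that $D_s$ decreases on $\{1,\dots,B-T+1\}$ for every $s$. Here $D_s$ is defined like $D$, with $V$ replaced by the optimal cost $V^{s-1}$ over $s-1$ slots, and $V^0=0$. The following instance shows that this assertion fails.

Take $T=1$, $B=2$, one quality with $\lambda_1=0$, and powers $\{0,1\}$. Let $P(1,1)=\tfrac12$, $\lambda_E=2$ and $\lambda_O=6$. Then $V^1(0)=1$, $V^1(1)=\min\{6,\,2+3\}=5$ and $V^1(2)=0$. For $\beta>4/5$,

$$D_2(1)=6-4\beta\;<\;4\;<\;5\beta=D_2(2).$$

With two slots remaining, transmitting rather than idling changes the cost by $2-D_2(x)/2$. The unique optimal choice is therefore to transmit at level $2$ and to idle at level $1$, which violates the threshold property. The boundary estimate $V^s(T)-V^s(T+1)\le1+(1-\beta)\lambda_O$ used in [1] also fails here, at $s=1$. Theorem 1 concerns the infinite horizon and is unaffected.

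## VI. Fading Channels

The last section of [1] states without proof that the threshold structure persists in each channel state when the channel is a finite Markov chain. For discounted and Blackwell optimality, this is false without further assumptions.

Take $T=1$, $B=2$, one quality with $\lambda_1=0$, powers $\{0,\tfrac12,2\}$, $\lambda_E=1$ and $\lambda_O=2$. Let $\beta>3/4$. The channel moves from state I to II to III and then stays in III. In I, power $2$ always succeeds and the other powers fail. In II, every power fails. In III, both positive powers always succeed.

In state III the levels $\{0,1\}$ form a closed set. The Bellman equation on this set is solved by using power $\tfrac12$, with values $w=1/(2(1-\beta))$ at level $1$ and $1+w$ at level $0$. In state II the values at levels $0,1,2$ are therefore

$$1+\beta(1+w),\qquad 2+\beta(1+w),\qquad \beta w.$$

In state I, the benefit of a delivery is then $2-\beta<2$ at level $1$, and $\beta(2+\beta)>2$ at level $2$. A delivery in that state costs $2$. So every $\beta$-optimal stationary policy idles at level $1$ and uses power $2$ at level $2$, and none is of threshold type in channel state I.
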